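\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Reusable Coverage Audits for Candidate Generation:\\[4pt]
The Label Complexity of Adaptive Redesign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coverage audit uses a labelled sample to certify that a candidate generator misses few relevant items. The standard certificates lapse once the generator is revised in response to an audit result. We determine, up to constant factors, how large one audit sample must be to serve through $k$ rounds of unrestricted redesign. For a missed-mass target $\eps$, a large corpus, and $k\ge1/\eps$, the answer is $\Theta(\eps^{-1}\log(1/\eps)\log k)$, against $\Theta(\eps^{-1}\log k)$ for $k$ generators fixed in advance. Existing results in adaptive data analysis give $\sqrt k/\eps$ or $1/\eps^2$, up to logarithmic factors. Our upper bound does not depend on the size of the corpus or on any class of generators, and it holds against a designer who knows every label. We also show that an auditor who may buy further labels between rounds must still pay a factor $\Omega(\sqrt{\log(1/\eps)})$ for redesign. Finally, we give a second audit whose numerical bounds have the width of a binomial confidence interval at every scale, up to logarithmic factors. Both audits need only that the unlabelled population is known and that the designer does not see the audit sample.
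\end{abstract}

\section{Introduction}

Screening pipelines usually start with a cheap filter, the candidate generator, which decides what is worth a closer look. Whatever the filter drops is never examined, so its missed relevant mass has to be certified by labelling a random sample. Anthony and Salehzadeh Nobari~\cite{AS26} showed that, when nothing is missed, ruling out $m$ misses in an excluded pool of $N_0$ items takes $\Theta(N_0/m)$ labels. Their certificates require the generator, or a finite family containing it, to be chosen before the audit.

In practice a generator that fails is revised and submitted again. As they point out, even a pass or fail verdict makes the next generator depend on the sample. Their default remedy is a fresh sample for each round, and better methods for repeated audit and redesign head their list of open directions. With fresh samples, $k$ rounds at a missed-mass target $\eps$ cost at least of order $k/\eps$ labels.

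We show that one sample of $O(\eps^{-1}\log(1/\eps)\log(k/\eps))$ labels suffices for all $k$ rounds, and that this is optimal when $k\ge1/\eps$. The requirement of pre-specification can therefore be dropped. For a single sample, the price of dropping it is a factor $\Theta(\log(1/\eps))$.

\subsection{Motivating examples}

\paragraph{Negotiating a search protocol.}
In legal discovery, one party proposes a search, a neutral auditor reports whether it misses too much, and the party amends it. The party may know its own documents far better than the auditor does, and may gain from a search that passes undeservedly. A useful guarantee must hold however the amendments are chosen.

\paragraph{Reusing a test set for rare errors.}
A team evaluates many successive retrievers or classifiers against one labelled subsample of a large corpus. When the error rates of interest are near $\eps$, one model can be evaluated with about $1/\eps$ labels. A reuse guarantee that costs $1/\eps^2$ labels loses this advantage.

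\subsection{Contributions}

\begin{enumerate}[leftmargin=2em]
\item \textbf{A reusable audit:} One sample of $O(\eps^{-1}\log(1/\eps)\log(k/\eps))$ labels determines the missed mass of $k$ adaptively chosen generators to within any fixed factor $1+\zeta$ and an additive $\eps$ (Theorem~\ref{thm:upper}).
\item \textbf{Matching lower bound:} For $k\ge1/\eps$, every audit that collects its labels in advance needs this many, however it selects them. An audit that may also request labels between rounds needs $\Omega(\eps^{-1}\sqrt{\log(1/\eps)}\log k)$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}).
\item \textbf{Certificates of binomial width:} From $n$ labels, every adaptively chosen missed mass $r$ can be estimated to within $\sqrt{r/n}+1/n$, up to factors polylogarithmic in $n$ and $k$ (Theorem~\ref{thm:binomial}).
\end{enumerate}

\subsection{Relation to existing work}

Reuse of a sample for adaptively chosen questions is the subject of adaptive data analysis~\cite{DFH15a,HU14,BNS16}. For an unrestricted unknown distribution, $k$ questions require $\Omega(\sqrt k)$ samples~\cite{SU15}. Feldman and Steinke~\cite{FS17} and Blanc~\cite{Bla23} give variance-dependent guarantees, which solve our problem with $\widetilde O(\sqrt k/\eps)$ labels. Gribelyuk et al.~\cite{GLL26} recently obtained additive error $\eps$ from $\widetilde O(\eps^{-2}+\min\{\sqrt k/\eps,\sqrt{\log N}/\eps^2\})$ samples on a domain of size $N$. Huh~\cite{Huh26} studies our setting of a known item distribution, and obtains additive error $\eps$ from $O(\eps^{-4}\log(k/\eps))$ labels in time polylogarithmic in the domain size. None of these bounds is both nearly linear in $1/\eps$ and polylogarithmic in $k$.

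Our first audit answers from a surrogate measure, as in private multiplicative weights~\cite{HR10}, and chooses corrections by the exponential mechanism~\cite{MT07}. Charging a correction only to the items it involves is an idea of Kaplan, Mansour and Stemmer~\cite{KMS21} and Cohen and Lyu~\cite{CL23}. Ghazi et al.~\cite{GGK25} combined such charging with multiplicative weights to release counts privately with relative error. Their algorithm makes repeated passes over a family of queries given in advance. What we add is a potential and a correction rule that work online and alter each item only logarithmically often. The passage from sample to population follows~\cite{BNS16,JLN20}.

The lower bound rests on the fingerprinting identity~\cite{BUV14,DSS15}. Lyu and Talwar~\cite{LT24} used fingerprinting to obtain a factor $\log k$ for i.i.d.\ samples on bounded domains. Here the auditor knows the corpus and chooses what to label. We handle this by showing that each stage of redesign uses up a fixed quantity of labels.

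Our second audit borrows from~\cite{GLL26} the idea of a hierarchy of sample blocks, each checking the one below. Its analysis counts transcripts, as in~\cite{DFH15b,Huh26}.

\section{Problem setup}

\subsection{Population model}

An item $X$ has law $P$ and a relevance label $Y\in\{0,1\}$. A candidate generator is a measurable map $g$ from items to $\{0,1\}$, and its missed mass is
\[
r(g)=\PP(Y=1,\ g(X)=0).
\]
We take $P$ to be known, since learning it requires no labels. The law of $Z=(X,Y)$ is then bounded above by the product of $P$ with counting measure on $\{0,1\}$. This is the only property our audits use.

\begin{assumption}[Known Reference Measure]\label{ass:ref}
The audit sample $Z_1,\ldots,Z_n$ is i.i.d.\ from an unknown law $\mu$ on a space $\mathcal Z$. The auditor knows a measure $\nu\ge\mu$ of finite total mass $\Lambda$.
\end{assumption}

In a coverage audit $\Lambda=2$ and $r(g)=\mu(E)$ for $E=\{g=0\}\times\{1\}$. Prevalence and classification error also have the form $\mu(E)$. We write $\mu(q)=\int q\,d\mu$ for a function $q$.

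\subsection{Finite-corpus model}

A corpus consists of $N$ known items with fixed unknown labels $y_x$. The number of relevant items excluded by $g$ is $M_0(g)$. Uniform sampling with replacement gives an instance of the population model with $r(g)=M_0(g)/N$, and Assumption~\ref{ass:ref} holds automatically. A target of $m$ misses corresponds to $\eps=1/K$, where $K=N/m$.

\subsection{Audit model}

There are at most $k$ rounds. In round $t$ a \emph{designer} submits a generator $g_t$, or more generally a measurable set $E_t\subseteq\mathcal Z$, and the auditor replies. The following assumption takes the place of pre-specification.

\begin{assumption}[Sealed Sample]\label{ass:sealed}
The designer learns about the audit sample and the auditor's random choices only through the replies.
\end{assumption}

The designer is otherwise unrestricted. It may randomise, and it may know $\mu$ or the whole labelling, so any amount of separate design data is allowed. In proving upper bounds we condition on its random seed and treat it as deterministic.

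\begin{definition}[Correct audit]\label{def:correct}
A finite-corpus audit is \emph{$(m,k)$-correct} if, for every labelling and every designer, with probability at least $9/10$ it fails every $g_t$ with $M_0(g_t)\ge m$ and passes every $g_t$ with $M_0(g_t)\le m/2$. Its \emph{cost} is the worst-case expected number of items it labels.
\end{definition}

An audit may always choose each item to label in the light of everything it has seen. A \emph{single-sample} audit obtains all its labels before it receives $g_1$. A \emph{sequential} audit may request labels at any time. In the \emph{pre-specified} problem, the designer must hand over all the generators at the start. For $k\ge K$ and large $m$, the optimal costs are as follows (Corollary~\ref{cor:minimax}).

\begin{center}
\begin{tabular}{lll}
\toprule
Setting & Lower bound & Upper bound\\
\midrule
Pre-specified generators & $\Omega(K\log k)$ & $O(K\log k)$\\
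Redesign, single-sample audit & $\Omega(K\log K\log k)$ & $O(K\log K\log k)$\\
Redesign, sequential audit & $\Omega(K\sqrt{\log K}\log k)$ & $O(K\log K\log k)$\\
\bottomrule
\end{tabular}
\end{center}

Auxiliary symbols introduced in each of the next three sections are local to that section.

\section{Certification under redesign}\label{sec:upper}

\begin{theorem}[Reusable missed-mass certificate]\label{thm:upper}
For every $\zeta\in(0,1)$ there is a constant $C_\zeta$ with the following property. Let $\eps,\delta\in(0,1/2)$, and suppose that Assumptions~\ref{ass:ref} and~\ref{ass:sealed} hold with
\[
n\ge\frac{C_\zeta}{\eps}\,\log\frac{\Lambda}{\eps\delta}\,\log\frac{k\Lambda}{\eps\delta}.
\]
Then the audit described below gives replies $a_1,\ldots,a_k$ such that, with probability at least $1-\delta$,
\[
\mu(E_t)\le(1+\zeta)a_t+\eps
\quad\text{and}\quad
a_t\le(1+\zeta)\mu(E_t)+\eps
\qquad\text{for all }t\le k.
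\]
\end{theorem}

\subsection{The audit procedure}

The auditor replies from a surrogate measure $h$, and consults the sample only to correct $h$. There can be of order $1/\eps$ corrections, which is too many to charge to every sampled item. We therefore sort the points into levels according to their correction history, and correct mainly those levels on which $h$ is wrong.

Choose an integer $R\ge1$ and a real $b>1$ such that
\[
\kappa=1-b^{-R},\qquad \theta=\frac{b^{R+1}-1}{\kappa}
\]
satisfy $\theta^2\le1+\zeta$. This is possible because $\theta\to(R+1)/R$ as $b\downarrow1$. Note that $1<\theta<3/2$. Put
\[
x_0=4+\frac{4b}{b-1},\qquad c=\log\bigl(2b(1+e^{x_0})\bigr).
\]
These constants depend only on $\zeta$. With $C_1$ sufficiently large in terms of $\zeta$, set
\[
\delta_0=\frac{\eps\delta}{21},\qquad
J=\left\lceil\log_b\frac{24\Lambda}{\eps\delta_0}\right\rceil,\qquad
\beta=\frac{C_1}{\eps}\log\frac{k\Lambda}{\eps\delta}.
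\]

Every point $z\in\mathcal Z$ has counters $U(z)$ and $D(z)$, initially zero, which record its upward and downward corrections. We will always have $U\le D$. The surrogate measure and the \emph{level} of a point are
\[
dh=b^{-(2R+1)(D-U)}\,d\nu,\qquad \ell=(R+1)D-RU\ \ge D.
\]
Let $\mu_n$ be the empirical measure. For a submitted set $E$, put $E^\circ=\{z\in E:U(z)<D(z)\}$, and for $0\le j\le J$ define
\begin{align*}
A_{j,+}&=E^\circ\cap\{\ell=j\},&\Delta_{j,+}&=\mu_n(A_{j,+})-\theta h(A_{j,+}),\\
A_{j,-}&=E\cap\{\ell=j\},&\Delta_{j,-}&=h(A_{j,-})-\theta\mu_n(A_{j,-}).
\end{align*}
A \emph{move} is a triple $(\sigma,u,I)$ with $\sigma\in\{+,-\}$, $0\le u\le J$, and $I\subseteq\{0,\ldots,u\}$. On receiving $E$, the auditor proceeds as follows.

\begin{enumerate}[leftmargin=2em]
\item Draw either the outcome \emph{stop} or a move, with probability proportional to its weight. Stop has weight $k$, and $(\sigma,u,I)$ has weight
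\[
\exp\Bigl(\beta\sum_{j\in I}\Delta_{j,\sigma}-c(u+1)\Bigr).
\]
\item On stop, reply $h(E)$ and end the round.
\item On $(\sigma,u,I)$, add one to $U$ (if $\sigma=+$) or to $D$ (if $\sigma=-$) throughout $\bigcup_{j\in I}A_{j,\sigma}$. Recompute all quantities and return to step 1.
\end{enumerate}

The counters persist from round to round. A point is altered only while $D\le\ell\le J$, so $U\le D\le J+1$ always. Hence
\begin{equation}\label{eq:touch}
\text{no point is altered more than $2(J+1)$ times.}
\end{equation}
The \emph{transcript} is the sequence of outcomes of all the draws. It determines the submitted sets, the counters, and the replies.

\subsection{Accuracy on the sample}

Points above level $J$ are never corrected again, so we must show that they carry little mass. We use the potential
\[
\Phi=\int b^{\ell}\,d(\mu_n+h),
\]
which starts at $1+\Lambda$. In this subsection the sample is fixed.

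\begin{lemma}[Drift of the potential]\label{lem:drift}
At every draw, conditionally on the past, the expected change in $\Phi$ is at most
\[
-\frac\kappa\beta\Bigl(\PP(\mathrm{move})-\frac{x_0}{2k}\,\PP(\mathrm{stop})\Bigr).
\]
\end{lemma}

\begin{proof}
An upward correction multiplies $b^\ell d\mu_n$ by $b^{-R}$ and $b^\ell dh$ by $b^{R+1}$. A downward correction does the same with the two factors exchanged. By the choice of $\theta$, the move $(\sigma,u,I)$ therefore changes $\Phi$ by exactly $-\kappa\sum_{j\in I}b^j\Delta_{j,\sigma}$.

Fix $\sigma$, and write $x_j=\beta\Delta_{j,\sigma}$ and $s(x)=e^x/(1+e^x)$. The moves with a given $u$ have total weight
\[
m_u=\prod_{j=0}^u e^{-c}(1+e^{x_j}),
\]
and for $j\le u$ those with $j\in I$ carry the fraction $s(x_j)$ of it. The sum over moves of sign $\sigma$ of the weight times $\sum_{j\in I}b^jx_j$ is thus
\[
G_\sigma=\sum_{j=0}^J b^jx_js(x_j)\sum_{u=j}^Jm_u.
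\]
Put $v_u=b^um_u$ and $V=\sum_{u=0}^Jv_u$. We have $xs(x)\ge-1$ for all $x$, and $xs(x)\ge x_0/2$ for $x\ge x_0$. Hence
\[
G_\sigma\ge\frac{x_0}2\sum_{u:\,x_u\ge x_0}v_u-\frac b{b-1}V.
\]
If $x_u<x_0$, the choice of $c$ gives $v_u\le v_{u-1}/2$, where $v_{-1}=1/b$. These indices contribute at most $(V+1)/2$ to $V$, so the others contribute at least $(V-1)/2$. It follows that
\[
G_\sigma\ge\frac{x_0}4(V-1)-\frac b{b-1}V=V-\frac{x_0}4\ge\sum_{u=0}^Jm_u-\frac{x_0}4.
\]
The expected change in $\Phi$ is $-(\kappa/\beta)(G_++G_-)/W$, where $W$ is the total weight of all outcomes. Since $\PP(\mathrm{stop})=k/W$, the claim follows.
\end{proof}

\begin{lemma}[Sample accuracy]\label{lem:sample}
The expected number of moves is at most $3\beta\Lambda/\kappa$, so the transcript is almost surely finite. With probability at least $1-2\delta_0$, at the end of every round,
\begin{equation}\label{eq:sample}
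\mu_n(E^\circ)\le\theta h(E^\circ)+\frac\eps4,\qquad
h(E)\le\theta\mu_n(E)+\frac\eps4.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:drift},
\[
\frac\beta\kappa\Phi+\#\{\text{moves so far}\}+\frac{x_0}2\Bigl(1-\frac{\#\{\text{stops so far}\}}k\Bigr)
\]
is a non-negative supermartingale. It starts at no more than $3\beta\Lambda/\kappa$, since $\Lambda\ge1$ and $\beta\ge x_0$. This bounds the expected number of moves. By the maximal inequality, except with probability $\delta_0$ we have $\Phi\le3\Lambda/\delta_0$ at all times, and then
\begin{equation}\label{eq:retired}
(\mu_n+h)(\{\ell>J\})\le b^{-J}\Phi\le\eps/8.
\end{equation}

Suppose that at some draw $\sum_j\max\{\Delta_{j,\sigma},0\}>\eps/8$ for one of the signs. The move $(\sigma,J,\{j:\Delta_{j,\sigma}>0\})$ then has weight at least $e^{\beta\eps/8-c(J+1)}$. At such a draw,
\[
\PP(\mathrm{stop})\le ke^{c(J+1)-\beta\eps/8}\,\PP(\mathrm{move}).
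\]
Summing over draws, the probability of ever stopping at such a draw is at most
\[
ke^{c(J+1)-\beta\eps/8}\,\frac{3\beta\Lambda}\kappa
\le\frac{48k\Lambda}{\kappa\eps}\,e^{c(J+1)-\beta\eps/16}\le\delta_0
\]
when $C_1$ is large enough. Outside this event, $\sum_j\Delta_{j,\sigma}\le\eps/8$ for both signs at every stop. Together with~\eqref{eq:retired}, this gives~\eqref{eq:sample}.
\end{proof}

\subsection{From the sample to the population}

\begin{lemma}[Stability]\label{lem:stable}
If $C_\zeta$ is large enough, then for any two samples $S,S'$ differing in one entry and any set $F$ of transcripts,
\[
\PP_S(F)\le\theta\,\PP_{S'}(F)+\delta_0.
\]
\end{lemma}

\begin{proof}
Let $z,z'$ be the differing entries, and put $\eta=\theta\beta/n$. We take $C_\zeta$ so large that
\begin{equation}\label{eq:eta}
\eta\bigl(20(J+1)+4\log(1/\delta_0)\bigr)\le\log\theta.
\end{equation}
Let $T_i$ indicate that draw $i$ alters $z$ or $z'$, and let $p_i$ be its conditional expectation under $S$ given the earlier draws. By~\eqref{eq:touch}, $\sum_iT_i\le4(J+1)$.

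Fix the earlier draws. Replacing $S$ by $S'$ changes the weight of an outcome by a factor between $e^{-\eta}$ and $e^\eta$, and leaves it unchanged unless the outcome alters $z$ or $z'$. The total weight therefore grows by a factor of at most $1+(e^\eta-1)p_i\le e^{2\eta p_i}$. For every complete transcript $\omega$, it follows that
\[
\PP_S(\omega)\le\exp\Bigl(\eta\sum_iT_i+2\eta\sum_ip_i\Bigr)\PP_{S'}(\omega).
\]
Since $1-(1-e^{-1})p\le e^{-p/2}$, the process $\exp\sum_i(p_i/2-T_i)$ is a supermartingale under $S$. Hence $\sum_ip_i\le8(J+1)+2\log(1/\delta_0)$ except with probability $\delta_0$. On transcripts satisfying this bound, \eqref{eq:eta} gives $\PP_S(\omega)\le\theta\,\PP_{S'}(\omega)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Now let the sample $S$ be random. For an event $F$ and a set $A\subseteq\mathcal Z$ determined by the transcript, we claim that
\begin{equation}\label{eq:transfer}
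\E\bigl[\one_F(\mu(A)-\theta\mu_n(A))\bigr]\le\delta_0,\qquad
\E\bigl[\one_F(\mu_n(A)-\theta\mu(A))\bigr]\le\delta_0.
\end{equation}
Let $S'$ be $S$ with $Z_i$ replaced by an independent copy, and consider the event that $F$ occurs and $Z_i\in A$. When the audit is run on $S'$, its probability is $\E[\one_F\mu(A)]$. When the audit is run on $S$, its probability averaged over $i$ is $\E[\one_F\mu_n(A)]$. Conditioning on $(S,S')$ and applying Lemma~\ref{lem:stable} in both directions proves~\eqref{eq:transfer}.

Let $\mathcal G$ be the event that~\eqref{eq:sample} holds in every round. Let $F_1$ be the event that some round ends with $\mu(E^\circ)>\theta^2h(E^\circ)+\eps$, and take $A=E^\circ$ from the first such round. The quantity $\mu(A)-\theta\mu_n(A)$ is always at least $-2$, and on $F_1\cap\mathcal G$ it exceeds $\eps-\theta\eps/4\ge\eps/2$. So~\eqref{eq:transfer} gives
\[
\frac\eps2\,\PP(F_1\cap\mathcal G)\le\delta_0+2\PP(\mathcal G^c)\le5\delta_0.
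\]
Let $F_2$ be the event that some round ends with $h(E)>\theta^2\mu(E)+\eps$, and take $A=E$ from the first such round. On $F_2\cap\mathcal G$ we have $\mu_n(A)-\theta\mu(A)>3\eps/(4\theta)\ge\eps/2$, so the same bound holds for $F_2$. Therefore
\[
\PP(F_1\cup F_2)\le2\delta_0+20\delta_0/\eps\le\delta.
\]
Finally, $h=\nu\ge\mu$ on $E\setminus E^\circ$. Outside $F_1\cup F_2$, both $\mu(E)\le\theta^2h(E)+\eps$ and $h(E)\le\theta^2\mu(E)+\eps$ thus hold at the end of every round.
\end{proof}

\begin{remark}[Recall and reference pools]
Submitting $\{Y=1\}$ as one more set gives a reply $a$ with $\PP(Y=1)\ge(a-\eps)/(1+\zeta)$. When $a>\eps$, dividing each missed-mass bound by this number bounds one minus the recall. If all the excluded pools lie in a fixed pool of $N_0$ items, the theorem can be applied to that pool alone, and $N_0/m$ replaces $N/m$.
\end{remark}

\begin{remark}[Computation]
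A move can be drawn by choosing $(\sigma,u)$ with weight $m_u$ and then including each $j\le u$ independently with probability $s(x_j)$. In a finite corpus each draw takes $O(N+J)$ arithmetic operations, and the expected number of draws is at most $k+6\beta/\kappa$.
\end{remark}

\section{Optimality of the reusable audit}\label{sec:lower}

The designer in the next proof works in stages. In each stage it forces the auditor to rely on the relevant items that it has labelled. It then sets aside most of the relevant items, favouring for retention those that the verdicts suggest are unlabelled. This uses up the equivalent of order $K\log k$ labels, and it can be repeated about $\log K$ times. Against a sequential audit the selection must be weaker, so that it does not show the auditor where to look.

\begin{theorem}[Lower bounds under redesign]\label{thm:lower}
There are absolute constants $c_0>0$ and $K_0$ with the following property. Let $K,k\ge K_0$ be integers, let $H=\min\{K,k\}$, and let $N=Km$ with $m$ sufficiently large in terms of $K$ and $k$. Then the cost of an $(m,k)$-correct audit is at least
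\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item $c_0K\log k\,\log H$, for a single-sample audit;
\item $c_0K\log k\,\sqrt{\log H}$, for a sequential audit;
\item $c_0K\log k$, in the pre-specified problem.
\end{enumerate}
\end{theorem}

\begin{proof}
We construct a random labelling and a designer that knows it. In this experiment an audit of cost $n$ is correct with probability at least $9/10$, and labels at most $n$ items on average.

\medskip\noindent\textbf{Parameters.}
Fix an even, continuous, strictly positive probability density $\psi$ on $[-0.9,0.9]$ with $\int|\tau|\psi(\tau)\,d\tau>0.8$. Define
\[
\chi(\tau)=\frac1{\psi(\tau)}\int_\tau^{0.9}t\,\psi(t)\,dt\ \ge0,\qquad \chi_*=\max\chi.
\]
The product $\chi\psi$ vanishes at both endpoints. Integration by parts therefore gives, for $\tau\sim\psi$ and smooth $f$,
\begin{equation}\label{eq:stein}
\E[\chi(\tau)f'(\tau)]=\E[\tau f(\tau)].
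\end{equation}
Put
\[
d=\lfloor\tfrac12\log_2k\rfloor,\qquad
\pi_s=16^{1-s}\frac{\sqrt H}K,\qquad
G_s=d\Bigl\lfloor\frac{\pi_sK}{16}\Bigr\rfloor.
\]
The number of stages $T$, the selection strength $\gamma$, and the weight cap $\bar w$ depend on the case:
\[
\begin{array}{c|ccc}
 & T & \gamma & \bar w\\ \hline
\text{(i)} & \lfloor\frac18\log_2H\rfloor & 1/(4\chi_*) & \infty\\[2pt]
\text{(ii)} & \lfloor\frac18\log_2H\rfloor & 1/(4\chi_*\sqrt T) & 1\\[2pt]
\text{(iii)} & 1 & 1/(4\chi_*) & 1
\end{array}
\]
For $s\le T$ we have $\pi_sK\ge16$, so $G_s\ge d\pi_sK/32$. Also $\pi_1\le H^{-1/2}\le1/8$.

We may assume that $n\le dK\log H$, since otherwise all three bounds hold. We shall prove
\begin{equation}\label{eq:goal}
n\ge\gamma TdK/512,
\end{equation}
which gives the theorem. All $o(\cdot)$ terms refer to $m\to\infty$ with $K$ and $k$ fixed. They are understood in probability for random quantities, and are uniform over audits with $n\le dK\log H$. In this limit $n$, the number of groups, and the weights below all remain bounded.

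\medskip\noindent\textbf{The designer.}
Each item is relevant independently with probability $\pi_1$. Initially every item is \emph{active} and has weight $w_1(x)=1$. For an active item write $q_s(x)=\pi_sw_s(x)$. Stage $s=1,\ldots,T$ has four steps.

\begin{enumerate}[label=(\alph*),leftmargin=2.5em]
\item If the active weights sum to at least $N/2$, greedily form $G_s$ disjoint groups of active items, each with $\sum_xq_s(x)\in[4m/d,\,4m/d+1]$. This is possible for large $m$, because $4mG_s/d\le\pi_sN/4$. Arrange the groups in batches of $d$. If the weights sum to less than $N/2$, form no groups.

\item Give each group $j$ an independent bias $\tau_j\sim\psi$. Let $\tau_x$ be the bias of the group containing $x$, or $0$ if there is none. Independently give each active item a side $\xi_x\in\{-1,1\}$, with
\[
\PP(\xi_x=\xi\mid y_x=1)=\frac{1+\tau_x\xi}2,\qquad
\PP(\xi_x=\xi\mid y_x=0)=\frac{1-q_s(x)(1+\tau_x\xi)}{2(1-q_s(x))}.
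\]
Write $q'(x)=q_s(x)(1+\tau_x\xi_x)$.

\item For each batch and each $\sigma\in\{-1,1\}^d$, submit the generator that excludes exactly the items on side $-\sigma_j$ of group $j$, for all $j$ in the batch. Let $\widehat\sigma$ be the first sign vector of the batch to pass, or the zero vector if none does. Let $\widehat\sigma_x$ be the entry for the group containing $x$, or $0$ if there is none.

\item Set
\[
w_{s+1}(x)=\min\bigl\{\bar w,\ w_s(x)\bigl(1-\gamma\chi(\tau_x)\widehat\sigma_x\xi_x\bigr)\bigr\}.
\]
Irrelevant items stay active. Each active relevant item stays active independently with probability
\begin{equation}\label{eq:keep}
\frac{q_{s+1}(x)\,(1-q'(x))}{q'(x)\,(1-q_{s+1}(x))}
\le\frac{q_{s+1}(x)}{q'(x)}
\le\frac{1-\gamma\chi(\tau_x)\widehat\sigma_x\xi_x}{16(1+\tau_x\xi_x)}.
\end{equation}
\end{enumerate}

Since $\gamma\chi_*\le1/4$, the last expression is less than $1$. Thus $q_{s+1}\le q'$, which justifies the first inequality in~\eqref{eq:keep}. Also $w_s\le(5/4)^{s-1}$, so
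\begin{equation}\label{eq:qsmall}
q_s(x)^2\le\pi_1\pi_s,\qquad q'(x)\le1/2.
\end{equation}
The designer uses at most $2^d\sqrt H\le k$ rounds, and never needs to know which items have been labelled. When $T=1$, its generators do not depend on any verdict, as case (iii) requires.

\medskip\noindent\textbf{The conditional law of the labels.}
Let $\mathcal F_s$ record the auditor's random seed and everything before stage $s$: the requested labels, and the biases, sides, verdicts, and active sets. Given $\mathcal F_s$, the labels of the active unlabelled items are independent, and $x$ is relevant with probability $q_s(x)$.

Indeed, the auditor's actions are functions of its seed and of what it has seen. The likelihood of the record is therefore a product over $x$ of functions of $y_x$, which gives independence. For an active unlabelled item, step (b) makes $\xi_x$ a uniform sign, whatever the biases, and changes its probability of relevance to $q'(x)$. Staying active in step (d) multiplies its odds of relevance by the left side of~\eqref{eq:keep}, which changes that probability to $q_{s+1}(x)$.

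\medskip\noindent\textbf{The groups exist.}
Given $\mathcal F_s$, the sides of the active unlabelled items are independent uniform signs, and the expected number of labelled items is bounded. By Chebyshev's and Markov's inequalities, $\sum_xa_x\xi_x=o(m)$ over each group, for any bounded $\mathcal F_s$-measurable coefficients $a_x$. Likewise the number of active relevant items is $\pi_s\sum_xw_s(x)+o(m)$. Sums of weights here run over active items.

In case (i), reweighting therefore changes the total weight by $o(m)$. Deactivation in stage $s$ removes weight at most $(5/4)^s\pi_sN+o(m)$. The total weight thus stays above $(1-2\pi_1)N-o(m)$.

In case (ii), consider $V_s=\sum_x(1-w_s(x))^2$. Neither capping nor deactivation increases it, and on expanding the square the terms linear in $\xi_x$ total $o(m)$. Hence $V_{s+1}\le V_s+N/(16T)+o(m)$, so $V_s\le N/16+o(m)$. By Cauchy--Schwarz, $\sum_x(1-w_s(x))\le N/4+o(m)$. At most $\pi_1N+o(m)$ items are ever deactivated, so the total weight stays above $(3/4-\pi_1)N-o(m)$.

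Case (iii) has only one stage, with total weight $N$. In every case, with probability $1-o(1)$, the groups are formed at all stages.

\medskip\noindent\textbf{Correct verdicts are correlated with the biases.}
By the same concentration argument, the generator indexed by $\sigma$ in a batch misses
\[
2m\Bigl(1-\frac1d\sum_j\sigma_j\tau_j\Bigr)+o(m)
\]
relevant items. If $K_0$ is large, then $d^{-1}\sum_j|\tau_j|\ge0.8$ with probability at least $0.99$. In that event the vector $\sigma_j=\operatorname{sign}\tau_j$ has at most $0.4m+o(m)$ misses. So, with probability at least $0.89-o(1)$, some generator in the batch passes and the first to do so has fewer than $m$ misses. Then $d^{-1}\sum_j\widehat\sigma_j\tau_j\ge1/2-o(1)$. This average is never below $-1$, and $0.89/2-0.11>1/4$. Summing over the batches of stage $s$, for large $m$ we obtain
\begin{equation}\label{eq:corr}
\E\sum_j\widehat\sigma_j\tau_j\ge G_s/4.
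\end{equation}

\medskip\noindent\textbf{The correlation comes from labelled relevant items.}
Let $n_s$ be the expected number of items first labelled during stage $s$, and $n_0$ the expected number labelled before stage 1. Let $\mathcal L$ consist of the items active in stage $s$ that have been labelled by the end of step (c). Call such an item \emph{old} if it was labelled before the stage, and \emph{new} otherwise. There are no new items in case (i). In the other cases $q_s\le\pi_s$.

Given $\mathcal F_s$, the verdicts of the stage are determined by the sides and the newly requested labels. As a function of the biases, the probability of these observations is proportional to
\[
\prod_{x\in\mathcal L:\,y_x=1}(1+\tau_x\xi_x)\prod_{x\in\mathcal L:\,y_x=0}(1-q'(x)).
\]
Its logarithmic derivative in $\tau_j$ is the sum, over the items of $\mathcal L$ in group $j$, of
\[
\rho_x=\frac{\xi_x}{1+\tau_x\xi_x}\quad\text{if }y_x=1,\qquad
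\rho_x=-\frac{q_s(x)\xi_x}{1-q'(x)}\quad\text{if }y_x=0.
\]
Apply~\eqref{eq:stein} in the variable $\tau_j$ to the conditional expectation of $\widehat\sigma_j$ given $\mathcal F_s$ and the biases. Summing over $j$ and using~\eqref{eq:corr} gives
\[
\E\sum_{x\in\mathcal L}\chi(\tau_x)\widehat\sigma_x\rho_x\ge G_s/4.
\]

An irrelevant item has $|\rho_x|\le2q_s(x)$. New irrelevant items therefore contribute at most $2\chi_*\pi_sn_s$ to the left side. For old irrelevant items, the $\rho_x$ are independent with mean zero, given $\mathcal F_s$ and the biases. The factor $\chi(\tau_x)\widehat\sigma_x$ is constant on each group. By Cauchy--Schwarz over the groups and~\eqref{eq:qsmall}, these items contribute at most
\[
\chi_*\sqrt{4\pi_1\pi_snG_s}\le\chi_*G_s\sqrt{128H^{-1/2}\log H}\le G_s/8,
\]
provided $K_0$ is large. Consequently
\begin{equation}\label{eq:relevant}
\E\sum_{x\in\mathcal L:\,y_x=1}\frac{\chi(\tau_x)\widehat\sigma_x\xi_x}{1+\tau_x\xi_x}
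\ge\frac{G_s}8-2\chi_*\pi_sn_s.
\end{equation}

\medskip\noindent\textbf{Each stage uses up labels.}
Let $Q_s$ be the number of labelled active relevant items at the start of stage $s$, with $Q_{T+1}$ the number left at the end. Then $\E Q_1=\pi_1n_0$. For an old relevant item, $1/(1+\tau_x\xi_x)$ has conditional mean $1$. A new item is relevant with conditional probability $q'(x)$ at the moment it is requested, and $q'(x)/(1+\tau_x\xi_x)=q_s(x)\le\pi_s$. Hence
\[
\E\sum_{x\in\mathcal L:\,y_x=1}\frac1{1+\tau_x\xi_x}\le\E Q_s+\pi_sn_s.
\]
Combining this with~\eqref{eq:keep} and~\eqref{eq:relevant} gives $16\,\E Q_{s+1}\le\E Q_s+2\pi_sn_s-\gamma G_s/8$. On dividing by $\pi_s$,
\[
\frac{\E Q_{s+1}}{\pi_{s+1}}\le\frac{\E Q_s}{\pi_s}+2n_s-\frac{\gamma dK}{256}.
\]
Sum over $s=1,\ldots,T$. Since $Q_{T+1}\ge0$ and $\sum_{s=0}^Tn_s\le n$, we obtain~\eqref{eq:goal}.
\end{proof}

\begin{corollary}[Minimax label complexity under redesign]\label{cor:minimax}
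Let $k\ge K\ge K_0$, and let $N=Km$ with $m$ sufficiently large in terms of $K$ and $k$. The least cost of an $(m,k)$-correct single-sample audit is
\[
\Theta\Bigl(\frac Nm\,\log\frac Nm\,\log k\Bigr).
\]
The least cost in the pre-specified problem is $\Theta(K\log k)$. The least cost of a sequential audit lies between $\Omega(K\sqrt{\log K}\log k)$ and $O(K\log K\log k)$. All implied constants are absolute.
\end{corollary}

\begin{proof}
The lower bounds are Theorem~\ref{thm:lower} with $H=K$. For the upper bound under redesign, apply Theorem~\ref{thm:upper} with $\Lambda=2$, $\zeta=\delta=0.1$, and $\eps=0.1/K$. Pass $g_t$ exactly when $1.1a_t+0.1/K<1/K$. On the event of the theorem, every generator that passes has $r(g_t)<1/K$. If $r(g_t)\le0.5/K$, then $a_t\le0.65/K$ and $g_t$ passes.

In the pre-specified problem, draw $O(K\log k)$ items uniformly, and pass the generators whose empirical missed mass is below $0.75/K$. The multiplicative Chernoff bound and a union bound show that this audit is correct.
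\end{proof}

\section{Certificates of binomial width}\label{sec:binomial}

Theorem~\ref{thm:upper} has a fixed relative error. For a single fixed generator, a Clopper--Pearson interval has width of order $\sqrt{r/n}+1/n$, so its relative error shrinks as $r$ grows. We now recover this width under redesign, at the cost of further logarithms. Here the designer may submit any measurable function $q_t:\mathcal Z\to[0,1]$.

\begin{theorem}[Reusable certificate of binomial width]\label{thm:binomial}
Suppose that Assumptions~\ref{ass:ref} and~\ref{ass:sealed} hold, and let $\delta\in(0,1/2)$. There is an audit, deterministic given its sample, such that with probability at least $1-\delta$,
\[
\bigl|\sqrt{a_t}-\sqrt{\mu(q_t)}\bigr|\le\sqrt{L/n}\quad\text{for all }t\le k,
\qquad L=C\log^5(2n\Lambda)\log\frac{kn}\delta,
\]
where $C$ is an absolute constant. In particular, $|a_t-\mu(q_t)|\le2\sqrt{\mu(q_t)L/n}+L/n$.
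\end{theorem}

\subsection{The audit procedure}

Let $J=\lfloor\log_2n\rfloor+1$. Take $J$ disjoint blocks of the sample, each of size $n_0=\lfloor n/J\rfloor$, with empirical measures $\mu_1,\ldots,\mu_J$. Let $\mu_0$ be the zero measure. Put
\begin{gather*}
\lambda=\frac1{n\Lambda},\qquad x_1=2\log\frac2\lambda,\qquad\Gamma=10Jx_1,\qquad B_j=n2^{-j},\\
L_0=3\log(2k+4n+1)+2\log\frac{4J}\delta,\qquad\alpha^2=\frac{48\Gamma L_0}{n_0},\\
w(x)=\min\{e^x,1+1/J\},\qquad W(x)=\int_0^xw(u)\,du.
\end{gather*}

The audit has tiers $0,\ldots,J$, and the designer's submissions go to tier $J$. Tier $0$ always replies $0$. Tier $j\ge1$ keeps a function $f_j$ on $\mathcal Z$, initially zero, and handles a function $q$ as follows.

\begin{enumerate}[leftmargin=2em]
\item Send $w(f_j)q$ to tier $j-1$, and add $\lambda\nu(e^{f_j}q)$ to the reply. Call the sum $a$.
\item If $|\sqrt a-\sqrt{\mu_j(q)}|\le j\alpha$, reply $a$.
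\item Otherwise, \emph{object}. If $\mu_j(q)>a$, put $y=\sqrt a+(j-1)\alpha$ and add $\alpha q/(3(y+\alpha))$ to $f_j$. If $\mu_j(q)<a$, put $y=\sqrt a-(j-1)\alpha$ and subtract $\alpha q/(6y)$ from $f_j$. Return to step 1.
\end{enumerate}

If some tier $j$ exceeds $B_j$ objections in total, the audit is abandoned immediately after that update. Every function sent to a tier takes values in $[0,3]$, because $(1+1/J)^J<3$.

\subsection{Bounding the number of objections}

\begin{lemma}[Progress]\label{lem:progress}
Each objection at tier $j$ lowers
\[
\Psi_j=\mu_{j-1}(W(f_j))+\lambda\nu(e^{f_j})-\mu_j(f_j)
\]
by at least $\alpha^2/12$.
\end{lemma}

\begin{proof}
Let $F=\mu_{j-1}(w(f_j)q)+\lambda\nu(e^{f_j}q)$. Adding the same non-negative number to two non-negative numbers cannot increase the distance between their square roots. The reply of tier $j-1$ therefore ensures $|\sqrt a-\sqrt F|\le(j-1)\alpha$. Note also that $w(x)\le w(x+u)\le e^uw(x)$ for $u\ge0$.

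In an upward objection, $F\le y^2$ and $\mu_j(q)>(y+\alpha)^2$. With $s=\alpha/(3(y+\alpha))$, the inequality $e^{3s}(1-3s)\le1$ gives $e^{3s}y\le y+\alpha$. The change in $\Psi_j$ is at most
\[
s\bigl(e^{3s}F-\mu_j(q)\bigr)\le s\bigl(y(y+\alpha)-(y+\alpha)^2\bigr)=-\alpha^2/3.
\]
In a downward objection, $y>\alpha$, $F\ge y^2$, and $\mu_j(q)<(y-\alpha)^2\le y(y-\alpha)$. With $s=\alpha/(6y)$, the change is at most
\[
s\bigl(\mu_j(q)-e^{-3s}F\bigr)\le s\bigl(y(y-\alpha)-(1-3s)y^2\bigr)=-\alpha^2/12.\qedhere
\]
\end{proof}

\begin{lemma}[A scalar inequality]\label{lem:scalar}
For every real $x$,
\[
\Gamma(e^{x/\Gamma}-1)+\Gamma(e^{-W(x)/\Gamma}-1)\le\lambda e^x.
\]
\end{lemma}

\begin{proof}
We use $e^u-1\le u+u^2$ for $u\le1$, and $\Gamma(e^{x/\Gamma}-1)\le2(e^{x/2}-1)$, which follows from convexity.

If $x\le0$, then $W(x)=e^x-1$, and the left side is at most $-(1-e^{x/2})^2+(1-e^x)^2/\Gamma$. This is non-positive because $\Gamma\ge4$.

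If $0\le x\le x_1$, then $w(u)-1\ge u/(Jx_1)$ on $[0,x]$, so $x+x^2/(2Jx_1)\le W(x)\le2x$. The left side is at most $x-W(x)+5x^2/\Gamma\le0$.

If $x\ge x_1$, the left side is at most $2e^{x/2}\le\lambda e^x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binomial}]
Block $j$ is used only in the comparisons at tier $j$. Each comparison is prompted by a submission or by an earlier objection at tier $j$ or above, so there are at most $k+2n$ of them. At most $B_j+1\le3B_j$ are objections. Given the other blocks, the whole run is determined by the positions and directions of these objections. There are thus at most $(2k+4n+1)^{3B_j}$ possible runs, and the list of them does not depend on block $j$.

For a fixed bounded function $G$, Markov's inequality applied to $e^{n_0\mu_j(G)}$ gives
\[
\PP\bigl(\mu_j(G)>\mu(e^G-1)+B_jL_0/n_0\bigr)\le e^{-B_jL_0}.
\]
Apply this to the final values of $f_j/\Gamma$ and, if $j<J$, of $-W(f_{j+1})/\Gamma$, in each possible run. Since $B_j\ge1/2$, a union bound shows that with probability at least $1-\delta/2$ the final functions satisfy, for all $j$,
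\begin{align*}
\mu_j(f_j)&\le\Gamma\mu(e^{f_j/\Gamma}-1)+\Gamma B_jL_0/n_0,\\
-\mu_{j-1}(W(f_j))&\le\Gamma\mu(e^{-W(f_j)/\Gamma}-1)+\Gamma B_{j-1}L_0/n_0.
\end{align*}
For $j=1$ the second line holds deterministically, because $\mu_0=0$ and $B_0L_0/n_0\ge1$.

Add the two lines, and use Lemma~\ref{lem:scalar} and $\mu\le\nu$. The final value of $\Psi_j$ is then at least $-3\Gamma B_jL_0/n_0$. Its initial value is $1/n\le\Gamma B_jL_0/n_0$, and it changes only when tier $j$ objects. By Lemma~\ref{lem:progress}, tier $j$ objects at most
\[
\frac{12}{\alpha^2}\cdot\frac{4\Gamma B_jL_0}{n_0}=B_j
\]
times. So the audit is not abandoned. Since $B_J<1$, tier $J$ never objects.

On this event the run coincides with the run in which tier $J$ accepts without looking at its block. The submissions in that run are independent of block $J$. For a fixed $q$ with values in $[0,1]$,
\[
\PP\bigl(|\sqrt{\mu_J(q)}-\sqrt{\mu(q)}|>\alpha\bigr)\le2e^{-n_0\alpha^2}.
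\]
This follows from the bound $e^{-n_0\mathrm{kl}(p\|\mu(q))}$ on the tail beyond $p$~\cite[Theorem~1]{Hoe63}, since the binary relative entropy satisfies $\mathrm{kl}(p\|p')\ge(\sqrt p-\sqrt{p'})^2$. As $2ke^{-n_0\alpha^2}\le\delta/2$, we conclude that with probability at least $1-\delta$,
\[
\bigl|\sqrt{a_t}-\sqrt{\mu(q_t)}\bigr|\le(J+1)\alpha\qquad\text{for all }t.
\]
Finally, $n(J+1)^2\alpha^2=O(J^4x_1L_0)$, which is at most $L$ for a suitable $C$.
\end{proof}

\begin{remark}[Statistical queries]
An error of order $\sqrt{\mu(q)/v}+1/v$ is the tolerance of the oracle $\mathrm{VSTAT}(v)$ of Feldman et al.~\cite{FGR17}, after submitting both $q$ and $1-q$. When the item distribution is known, any algorithm making $k$ adaptive calls to that oracle can therefore be run on $v\cdot\mathrm{polylog}(kv/\delta)$ labelled examples.
\end{remark}

\section{Conclusion and future directions}

A coverage audit does not need its generators to be fixed in advance. One sealed sample supports unrestricted redesign, at a cost that grows logarithmically with the number of rounds. For a large corpus and $k\ge N/m$, the optimal size of that sample exceeds the pre-specified cost by a factor of order $\log(N/m)$.

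\paragraph{Sequential labelling.}
For audits that request labels between rounds, our bounds differ by a factor $\sqrt{\log(N/m)}$. We do not know which is closer to the truth.

\paragraph{Further directions.}
The lower bound uses the requirement that generators with at most $m/2$ misses pass. It does not cover audits that need only pass generators with no misses. The exact order for much smaller $k$ is also open, as is the best power of the logarithm in Theorem~\ref{thm:binomial}. Our constants are large, and fresh samples will be cheaper when there are only a few rounds. Reducing the constants is the main step needed for practical use.

\end{document}
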